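# Explicit Lyapunov functions and sharp rates for Nesterov's two-parameter family at every condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Nesterov's method with constant step-size $\alpha$ and momentum $\beta$ on $m$-strongly convex, $L$-smooth functions. For every $\beta\ge0$ and every step-size that is stable on quadratics, we construct a Lyapunov function in closed form. It shows that the worst-case rate $\rho_\star$ and the rate $\rho_Q$ on quadratics satisfy $\rho_Q\le\rho_\star\le\rho_Q^{2/3}$, where the exponent is optimal. We also prove an explicit lower bound for $\rho_\star$. Together the two bounds place the best value of $1/(1-\rho_\star)$ in the family between $\sqrt{3\kappa/2}-3$ and $\sqrt{3\kappa/2}-1/5$ for every $\kappa=L/m>1$. Finally, for overdamped methods, we find an algebraic condition that is necessary and sufficient for $\rho_\star=\rho_Q$.

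## 1 Introduction

Our subject is the speed of Nesterov's algorithms when the condition number is a given finite number.

Let $\mathcal F_{m,L}$, $0<m<L$, be the class of $m$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient, and put $\kappa=L/m$. To gain one digit in the approximation of the minimizer $x^\star$, gradient descent needs of the order of $\kappa$ steps. For suitable $\alpha>0$ and $\beta\in\mathbb R$, the algorithm
$$
y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\alpha\nabla f(y_k),\qquad k=0,1,\dots, \tag{1.1}
$$
lowers this to $\sqrt\kappa$. Its *worst-case rate* $\rho_\star$ is the infimum of the $\rho>0$ for which
$$
\|x_k-x^\star\|\le C\rho^k\big(\|x_0-x^\star\|+\|x_{-1}-x^\star\|\big)
$$
holds with $C$ independent of $k$, $d$, $f\in\mathcal F_{m,L}$ and the initial points. The corresponding rate for $f(x_k)-f(x^\star)$ is $\rho_\star^2$. If only quadratic $f$ are allowed, we obtain a rate $\rho_Q\le\rho_\star$.

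For the standard parameters $\alpha=1/L$, $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, Nesterov [9] proved $\rho_\star^2\le1-1/\sqrt\kappa$. Sanz-Serna and Zygalakis [14, Theorem 3.3] found a Lyapunov function and a rate for all parameters with
$$
\alpha\le1/L,\qquad|\beta|<\sqrt{1-m\alpha}. \tag{1.2}
$$
The best of their rates is again $\rho^2=1-1/\sqrt\kappa$. A relaxation of their construction gives approximately $1-\sqrt{2/\kappa}$ for large $\kappa$ [3]. Safavi et al. [13] had obtained $1-\sqrt{2\kappa-1}/\kappa$ by tuning $\beta$ at $\alpha=1/L$. Other explicit bounds for that step-size appear in [5, 8].

More recently attention has turned to $\rho_\star$ itself. For the standard parameters, Pokutta and Stellato [12] express it through a linear program over measures. They show that it has no general formula by radicals and that it equals $1-2/(3\sqrt\kappa)+o(\kappa^{-1/2})$. Pasechnyuk-Vilensky and Takáč [11], the work closest to ours, extend the variational description to all stationary linear methods. They compute the leading term of $\rho_\star$ as $\kappa\to\infty$ with $L\alpha$ and $\sqrt\kappa(1-\beta)$ convergent, and find that the best behaviour within (1.1) is $1-\sqrt{2/(3\kappa)}+o(\kappa^{-1/2})$.

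The results below are explicit and hold for every $\kappa>1$.

1. Whenever $\beta\ge0$ and $\rho_Q<1$, we construct a Lyapunov function whose rate $\rho$ is the larger of $\rho_Q$ and the root of a cubic. This rate is never worse than that in [14], and
$$
\rho-3\sqrt{m\alpha}\,\kappa^{-1/6}\le\rho_\star\le\rho\le\rho_Q^{2/3}.
$$
In particular, for all these parameters a digit costs in the long run at most $3/2$ times as many steps on $\mathcal F_{m,L}$ as on quadratics.

2. We give parameters for which $\rho_\star$ is *exactly* the root in $(0,1)$ of $\kappa(1-\rho)^2(1+2\rho)=1+2\rho-\rho^2$. This beats [13] for every $\kappa$. The infimum $\rho_{\rm opt}$ of $\rho_\star$ over all $(\alpha,\beta)$ satisfies
$$
\sqrt{3\kappa/2}-3\le\frac1{1-\rho_{\rm opt}}\le\sqrt{3\kappa/2}-\frac15 .
$$
Thus the remainder $o(\kappa^{-1/2})$ in the optimal rate of [11] is negative and of exact order $1/\kappa$.

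3. We prove that $\rho_\star=\rho_Q$ for all stable methods with $\beta\ge1$ and for all negative $\beta$ in (1.2). For overdamped methods with $\beta\ge0$ we find the exact threshold where this equality ceases to hold.

We do not identify the exact minimizer of $\rho_\star$. Also, for the standard parameters the specialised bounds in [5, 13] can be smaller than our general $\rho$.

Section 2 collects the tools. Section 3 contains items 1 and 2 and the case $\beta\ge1$, and Section 4 the rest of item 3. The inequality behind our lower bounds is proved in the Appendix.

## 2 Preliminaries

Throughout we normalize $x^\star=0$, $f(x^\star)=0$ and write
$$
u=1-m\alpha,\qquad\ell=1-L\alpha,\qquad\delta=\sqrt{m\alpha}.
$$

### 2.1 Quadratic objective functions

For quadratic $f$, (1.1) splits into scalar recursions with characteristic polynomials
$$
p_h(z)=z^2-h(1+\beta)z+h\beta,\qquad\ell\le h\le u .
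$$
Both roots of $p_h$ lie in $|z|\le\rho$ if and only if
$$
p_h(\rho)\ge0,\qquad p_h(-\rho)\ge0,\qquad h\beta\le\rho^2. \tag{2.1}
$$
These conditions are affine in $h$, so $\rho_Q>0$ is the largest modulus of a root of $p_u$ or $p_\ell$. Since $p_u(1)=\delta^2$ and $p_\ell(1)=L\alpha$, the condition $\rho_Q<1$ implies
$$
1-\rho_Q\le\delta,\qquad L\alpha\le4. \tag{2.2}
$$
For $\beta\ge0$, it is equivalent to
$$
L\alpha<1+\frac1{1+2\beta},\qquad u\beta<1. \tag{2.3}
$$

### 2.2 Interpolation

We use the following result after a change of variables.

**Theorem 2.1** (Theorem 4 in [15]). *Given finitely many triples $(y_i,g_i,f_i)$, set*
$$
a_i=\alpha(g_i-my_i),\qquad b_i=\alpha(Ly_i-g_i),\qquad
\psi_i=\alpha^2(L-m)\Big(f_i-\frac m2\|y_i\|^2\Big)-\frac12\|a_i\|^2 .
$$
*There is an $f\in\mathcal F_{m,L}$ with $f(y_i)=f_i$ and $\nabla f(y_i)=g_i$ if and only if, for all $i,j$,*
$$
\psi_j\ge\psi_i+\langle a_i,b_j-b_i\rangle. \tag{2.4}
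$$

Including the minimizer $(0,0,0)$ among the triples adds the conditions
$$
0\le\psi_i\le\langle a_i,b_i\rangle. \tag{2.5}
$$
Along a trajectory of (1.1),
$$
a_k=uy_k-x_{k+1},\qquad b_k=x_{k+1}-\ell y_k .
$$
For $0\le w\le\rho\le1$ and $k\ge1$, a convex combination of (2.4) and (2.5) gives
$$
\psi_k-\rho^2\psi_{k-1}\le\psi_k-w\rho\,\psi_{k-1}\le\langle a_k,\,b_k-w\rho\,b_{k-1}\rangle. \tag{2.6}
$$
This is the weighted off-by-one inequality of Lessard, Recht and Packard [7].

## 3 A Lyapunov function for nonnegative momentum

### 3.1 The construction

Assume that $\beta\ge0$ and that (2.3) holds. Put $D(z)=(1+\beta)z+\beta$. The function $z^2(1+2z)/D(z)$ increases from $0$ to $\infty$ on $z>0$. If $u>0$, let $\rho_c$ be the positive root of
$$
z^2(1+2z)=uD(z),
$$
and otherwise let $\rho_c=0$. Our rate is
$$
\rho=\max\{\rho_Q,\rho_c\}. \tag{3.1}
$$

*First step.* We estimate $\rho$. The identity
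$$
z^2(1+2z)-uD(z)=p_u(z)+2(z^3-u\beta) \tag{3.2}
$$
shows that
$$
z\ge\rho_Q\ \text{ and }\ z^3\ge u\beta\quad\Longrightarrow\quad z\ge\rho. \tag{3.3}
$$
Since $u\beta\le\rho_Q^2$, it follows that $\rho\le\rho_Q^{2/3}<1$.

*Second step.* We enlarge the function class. Define
$$
\ell'=-\frac{\rho^2}{D(\rho)},\qquad u'=\max\{u,-\ell'\},\qquad m'=\frac{1-u'}\alpha,\qquad L'=\frac{1-\ell'}\alpha .
$$
We have $\ell'\le\ell$, because $p_\ell(-\rho)=\rho^2+\ell D(\rho)\ge0$. Also $-\ell'\le\rho<1$. Hence $0<m'\le m$, $L'\ge L$ and $f\in\mathcal F_{m',L'}$. In the rest of this subsection $a_k,b_k,\psi_k$ are formed with $m'$ and $L'$. Set
$$
S=\frac{u'(1+\beta)}\rho,\qquad P=\frac{u'\beta}{\rho^2},\qquad w=\frac{S+P-1}2,\qquad\chi=\frac{1-S+P}2 .
$$
Then $u'=-(1+2w)\ell'$, and
$$
0\le w\le\rho,\qquad\chi\ge0,\qquad w+\chi=P\le1. \tag{3.4}
$$
Indeed, if $u'=u$, these inequalities follow from $u\ge-\ell'$, $\rho\ge\rho_c$ and (2.1). If $u'=-\ell'$, they follow from $S+P=1$ and $S,P\ge0$.

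*Third step.* We use convexity. Let $v_k=x_k-w\rho x_{k-1}$. The relation between $u'$ and $\ell'$ gives $(1+2w)b_k=2(1+w)x_{k+1}+a_k$, so (2.6) becomes
$$
(1+2w)(\psi_k-\rho^2\psi_{k-1})\le2(1+w)\langle a_k,v_{k+1}\rangle+\|a_k\|^2-w\rho\langle a_k,a_{k-1}\rangle .
$$
The last term is at most $\frac w2(\|a_k\|^2+\rho^2\|a_{k-1}\|^2)$. Therefore the nonnegative quantity
$$
G_k=\frac{(1+2w)\psi_k+\frac w2\|a_k\|^2}{1+w}
=2\alpha u'\Big(f(y_k)-\frac{m'}2\|y_k\|^2\Big)-\frac{\alpha^2}2\|\nabla f(y_k)-m'y_k\|^2
$$
satisfies
$$
G_k-\rho^2G_{k-1}\le\|a_k+v_{k+1}\|^2-\|v_{k+1}\|^2. \tag{3.5}
$$

*Fourth step.* The vector $a_k+v_{k+1}$ contains no gradient. With $s_k=x_k+\rho x_{k-1}$,
$$
a_k+v_{k+1}=\rho(S-w)x_k-\rho^2Px_{k-1}=\rho(v_k-\chi s_k).
$$
From $2v_k=(1-w)s_k+(1+w)(x_k-\rho x_{k-1})$ we get
$$
\|v_k-\chi s_k\|^2=\|v_k\|^2-\chi(1-P)\|s_k\|^2-\chi(1+w)\big(\|x_k\|^2-\rho^2\|x_{k-1}\|^2\big). \tag{3.6}
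$$

These steps lead to our first result.

**Theorem 3.1.** *Consider (1.1) with $\beta\ge0$ and (2.3), and let $\rho$ be given by (3.1). For every $f\in\mathcal F_{m,L}$ and all $x_{-1},x_0$, the nonnegative sequence*
$$
V_k=G_k+\|x_{k+1}-w\rho x_k\|^2+\chi(1+w)\rho^2\|x_k\|^2
$$
*satisfies $V_k\le\rho^2V_{k-1}$ for $k\ge1$. Consequently*
$$
\|x_k\|\le C\rho^k,\qquad f(x_k)\le\frac L2C^2\rho^{2k},\qquad
C=\max\Big\{\|x_0\|,\ \frac{\sqrt{V_0}}{\rho(1-w)}\Big\},
$$
*and*
$$
\rho_Q\le\rho_\star\le\rho\le\rho_Q^{2/3}. \tag{3.7}
$$
*If $\beta\ge1$ or $u\beta\le\rho_Q^3$, then $\rho_\star=\rho=\rho_Q$.*

*Proof.* By (3.4)–(3.6),
$$
V_k-\rho^2V_{k-1}\le-\rho^2\chi(1-P)\|s_k\|^2\le0 .
$$
Hence $\|x_{k+1}\|\le w\rho\|x_k\|+\rho^k\sqrt{V_0}$, and $\|x_k\|\le C\rho^k$ follows by induction. With the first step this gives (3.7).

If $u\beta\le\rho_Q^3$, then $\rho=\rho_Q$ by (3.3). If $\beta\ge1$ and $u>0$, then $uD(\rho_Q)\le u\beta(1+2\rho_Q)\le\rho_Q^2(1+2\rho_Q)$, so again $\rho_c\le\rho_Q$. ∎

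The exponent in (3.7) cannot be increased. For the standard parameters $\rho_Q=1-1/\sqrt\kappa$, while $\rho_\star=1-2/(3\sqrt\kappa)+o(\kappa^{-1/2})$ by [12, Corollary 4.3].

We now choose the parameters. Let $\hat\rho\in(0,1)$ solve
$$
\kappa=\frac{1+2\hat\rho-\hat\rho^2}{(1-\hat\rho)^2(1+2\hat\rho)}, \tag{3.8}
$$
whose right-hand side increases from $1$ to $\infty$, and take
$$
\alpha=\frac{(1-\hat\rho)(1-\hat\rho^2)}m,\qquad\beta=\frac{\hat\rho^2}{1+\hat\rho-\hat\rho^2}. \tag{3.9}
$$
Then $u=\hat\rho+\hat\rho^2-\hat\rho^3$, $\ell=-u/(1+2\hat\rho)$, and
$$
p_u(z)=(z-\hat\rho)(z-\hat\rho^2),\qquad p_\ell(z)=(z+\hat\rho)\Big(z-\frac{\hat\rho^2}{1+2\hat\rho}\Big).
$$
Thus $\rho_Q=\hat\rho$ and $u\beta=\hat\rho^3$. By Theorem 3.1, *the method (3.9) has worst-case rate exactly $\hat\rho$.*

**Remark 3.2.** The rate in [14] is $\rho_s^2=1-r\delta$ with $r\in(0,1]$. The equation that defines $r$ there, when solved for $\beta$, reads
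$$
u\beta=\rho_s^2\sqrt u\ \frac{r\sqrt{1-\delta^2}\pm\delta\sqrt{1-r^2}}{r+\delta}.
$$
By concavity of the square root, the fraction is at most $\sqrt{1-r\delta}$, so $u\beta\le\rho_s^3$. Since $\rho_s\ge\rho_Q$, (3.3) gives $\rho\le\rho_s$ for all $\beta\ge0$ in (1.2). For negative $\beta$, Theorem 4.1 gives the exact rate.

The optimized rate $\tau$ of [13] satisfies $1-1/\kappa=\tau\sqrt{2-\tau^2}$. From (3.8),
$$
1-\frac1\kappa=\hat\rho\Big(1+\frac{1-\hat\rho^2}{1+2\hat\rho-\hat\rho^2}\Big)>\hat\rho\Big(1+\frac{1-\hat\rho^2}2\Big)\ge\hat\rho\sqrt{2-\hat\rho^2},
$$
so $\hat\rho<\tau$ for every $\kappa>1$. At $\kappa=10$ the squared rates are $0.684$ in [14], $0.564$ in [13] and $0.517$ here.

**Remark 3.3.** The faster rate of (3.9) does not come with a constant that grows with $\kappa$. For this method $m'=m$, $L'=L$, $w=\hat\rho$ and $\chi=0$. Let $x_{-1}=x_0$. Then
$$
V_0\le2\alpha f(x_0)+2m\alpha\|x_0\|^2+\alpha^2\|\nabla f(x_0)\|^2\le10\alpha f(x_0),
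$$
and so $mC^2\le20f(x_0)/\hat\rho^2$. From $\psi_k\ge0$ we get $G_k\ge\alpha(u+\ell)\big(f(y_k)-\frac m2\|y_k\|^2\big)$, where $u+\ell\ge2\hat\rho^2/3$. Since $\|y_k\|\le3C\hat\rho^k$ and $\alpha<2/L$,
$$
f(x_{k+1})\le f(y_k)\le105\,\hat\rho^{\,2k-2}f(x_0).
$$

**Remark 3.4.** Pairing $\psi_k$ with $\|x_{k+1}-\rho^2x_k\|^2$ is an idea from the analysis of the triple and robust momentum methods [2, 16], which use a third parameter. The function $V_k$ is also a discrete counterpart of the energies used for Polyak's differential equation in [1, 3, 11].

### 3.2 Optimality

We next ask how much could be gained from a different analysis or from different parameters. The answers bound $\rho_\star$ itself, so they apply to any method of proof. They rest on the following lemma, proved in the Appendix.

**Lemma 3.5.** *Let $\alpha>0$, $\beta\in\mathbb R$ and $\rho_\star<1$. For every real $z>\rho_\star$,*
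$$
\frac{p_u'(z)}{p_u(z)}\le\frac1{z-\rho_\star}+\frac1{z-\rho_\star^2}+\Gamma(z), \tag{3.10}
$$
*where*
$$
\Gamma(z)=\frac{p_\ell'(z)}{p_\ell(z)}-\frac1z-\frac1{z+\rho_\star}
=\frac{\rho_\star}{z(z+\rho_\star)}+\frac{\ell\,\big((1+\beta)z-2\beta\big)}{z\,p_\ell(z)}. \tag{3.11}
$$

**Theorem 3.6.**

*(a) Under the hypotheses of Theorem 3.1, $\rho-\rho_\star\le3\sqrt{m\alpha}\,\kappa^{-1/6}$.*

*(b) For all $\alpha>0$ and $\beta\in\mathbb R$ with $\rho_\star<1$,*
$$
\frac1{1-\rho_\star}\ge\sqrt{3\kappa/2}-3 .
$$
*If $\alpha\le1/L$, then also $1/(1-\rho_\star)\ge\sqrt{2\kappa}-3.6$.*

*(c) The method (3.9) has $1/(1-\rho_\star)\le\sqrt{3\kappa/2}-1/5$.*

*Proof.* Put $\Lambda=L\alpha=\kappa\delta^2$. We use the expansions
$$
p_u(1+\eta)=\eta^2+B\eta+\delta^2,\qquad p_\ell(1+\eta)=\eta^2+B'\eta+\Lambda,
$$
where $B=1+\delta^2-u\beta$ and $B'=1+\Lambda-\ell\beta$. Both are positive by (2.1).

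(a) Suppose that $\rho_\star<\rho$. Then $\rho=\rho_c>\rho_Q$, so $u>0$ and $\beta<1$. By (3.2), $u\beta\ge\rho^3$. With $\epsilon=1-\rho_\star$, (2.2) gives
$$
1-u\beta\le3(1-\rho)\le3\epsilon\le3\delta .
$$
Let $K=\kappa^{1/6}$. Since $\rho-\rho_\star\le\delta$, we may assume $K>3$. Take $z=1+\eta$ with $\eta=K\delta$. Then
$$
\frac{p_u'(z)}{p_u(z)}=\frac2\eta-\frac{B\eta+2\delta^2}{\eta\,p_u(z)}\ge\frac2\eta-\frac B{\eta^2}-\frac{2\delta^2}{\eta^3}.
$$
On the right of (3.10) we use $1/(\eta+e)\le1/\eta-e/\eta^2+e^2/\eta^3$ with $e=\epsilon$ and $e=2\epsilon-\epsilon^2$. This yields $3\epsilon\le\epsilon^2+B+7\delta^2/\eta+\Gamma\eta^2$. As $B\le\delta^2+3(1-\rho)$,
$$
3(\rho-\rho_\star)\le2\delta^2+7\delta/K+\Gamma K^2\delta^2 .
$$
In (3.11) we have $zp_\ell(z)\ge\kappa\delta^2$ and
$$
\ell\big((1+\beta)z-2\beta\big)\le u\big(1-\beta+(1+\beta)\eta\big)\le3\delta+2\eta\le3K\delta .
$$
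Hence $\Gamma\le\frac12+3K/(\kappa\delta)$. Finally $\delta<\sqrt2K^{-3}$ by (2.3), so
$$
3(\rho-\rho_\star)\le\frac\delta K\Big(\frac{2\sqrt2}{K^2}+7+\frac{\sqrt2}2+\frac3{K^2}\Big)<\frac{9\delta}K .
$$

(b) Put $N=1/(1-\rho_\star)\ge1$. The bound $\sqrt{2\kappa}\le N+3.6$ implies $\sqrt{3\kappa/2}\le0.87N+3.12\le N+3$. It therefore suffices to prove the former when $\beta\le0$ or $\Lambda\le1$, and the latter in the remaining case.

If $\beta\le0$, then $\rho_Q\ge u$. This is trivial for $u\le0$, and otherwise follows from $p_u(u)=u\beta(1-u)\le0$. By (2.2), $N\ge\delta^{-2}\ge\kappa/4\ge\sqrt{2\kappa}-2$. If $\Lambda\le1/2$, (2.2) gives $N\ge1/\delta\ge\sqrt{2\kappa}$.

Now let $\beta>0$ and $\Lambda>1/2$. We evaluate (3.10) at $z=1+\delta$, where the left-hand side equals $n:=1/\delta$ whatever the value of $\beta$. With $N'=1/(1-\rho_\star^2)=N^2/(2N-1)$ and $\bar N=\sqrt{NN'}$, the inequality reads
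$$
n(n^2-\bar N^2)\le\Gamma\,(n+N)(n+N').
$$
If $n\ge\bar N$, then
$$
\frac{(n+N)(n+N')}{n(n+\bar N)}=1+\frac{N+N'-\bar N}{n+\bar N}+\frac{\bar N^2}{n(n+\bar N)}\le1+\frac{N+N'}{2\bar N}\le1+\frac3{2\sqrt2},
$$
because $1\le N/N'\le2$. Also $2\bar N^2=2N^3/(2N-1)\le(N+\frac12)^2$. Whether or not $n\ge\bar N$, we conclude that
$$
\sqrt2\,n\le N+\tfrac12+2.92\max\{\Gamma,0\}. \tag{3.12}
$$

Suppose first that $1/2<\Lambda\le1$, so that $B'\le1+\Lambda$. The quotient $p_\ell'(z)/p_\ell(z)=(2\delta+B')/(\delta^2+B'\delta+\Lambda)$ increases with $B'$, since $\Lambda>\delta^2$. It is thus at most $1/z+1/(\delta+\Lambda)$, and
$$
\Gamma\le\frac1{\delta+\Lambda}-\frac1{\delta+2}\le\frac1\Lambda-\frac12 .
$$
By (3.12),
$$
\sqrt{2\kappa}=\sqrt{2\Lambda}\,n\le N+\tfrac12+2.92\sqrt\Lambda\Big(\frac1\Lambda-\frac12\Big)\le N+3.6 .
$$

Suppose next that $\Lambda>1$. Then $\ell<0$, and $(1+\beta)z-2\beta=1+\delta-u\beta/(1+\delta)>0$. So $\Gamma\le1/2$, and (3.12) gives $\sqrt2\,n\le N+2$. From $p_u(\rho_\star)\ge0$ we get $1-\beta\le B\le1/N+N/n^2$. From (2.3) and the convexity of $1/(1+2\beta)$ we get $\Lambda\le\frac43+\frac23\max\{1-\beta,0\}$. Therefore
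$$
\frac{3\kappa}2=\frac32n^2\Lambda\le2n^2+\frac{n^2}N+N\le(N+2)^2+\frac{(N+2)^2}{2N}+N\le(N+3)^2 .
$$

(c) With $N=1/(1-\hat\rho)$, (3.8) gives
$$
\frac{3\kappa}2=N^2+N\,\frac{1+3\hat\rho}{2(1+2\hat\rho)}\ge N^2+\frac N2\ge\Big(N+\frac15\Big)^2. \qquad∎
$$

## 4 Exact rates for overdamped methods

Assume now that
$$
\delta<1,\qquad-1<\beta\le\frac{1-\delta}{1+\delta}. \tag{4.1}
$$
The discriminant of $p_u$ is $u\big((1-\beta)^2-\delta^2(1+\beta)^2\big)\ge0$. The roots may be written as $\lambda$ and $t\lambda$, where $0<\lambda<1$ and $t\in(-1,1]$ has the sign of $\beta$. The condition that will decide whether $\rho_\star=\lambda$ is
$$
t<1\qquad\text{and}\qquad\frac1{1-t}\le\frac1{1-\lambda}+\frac12+\frac{(1-t)(1-L\alpha)}{(L-m)\alpha}. \tag{4.2}
$$

### 4.1 The construction

We build a Lyapunov function with rate $\lambda$ in two situations:

- **(I)** $\beta\le0$ and $\alpha\le2/(m+L)$, where we set $w=0$;
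- **(II)** $\beta\ge0$, $\rho_Q=\lambda$ and (4.2) holds, where we set $w=\lambda$.

Let $\sigma=\ell/u<1$, so that the last term in (4.2) is $(1-t)\sigma/(1-\sigma)$. Put
$$
A(\zeta)=\frac{p_u(\lambda\zeta)}{\lambda^2}=(\zeta-1)(\zeta-t),\qquad
Q(\zeta)=\frac{p_\ell(\lambda\zeta)}{\lambda^2}=\zeta^2-\sigma(1+t)\zeta+\sigma t .
$$

*First step.* As in [5, 11], we examine (2.6) in the frequency domain. For $\zeta=e^{i\theta}$ and $c=\cos\theta$, expansion gives $A\overline Q=(1-c)X+iY\sin\theta$, with
$$
X=(1+\sigma)(1-t-2tc)+2\sigma t(1+t),\qquad Y=(1-\sigma)(1+t-2tc).
$$
Hence
$$
\operatorname{Re}\big[(1-w\zeta)A\overline Q\big]=(1-c)J(c),\qquad J=(1-wc)X+w(1+c)Y .
$$
We claim that $J\ge0$ on $[-1,1]$.

In situation (I), $|\sigma|\le1$ and $J=X$ is affine in $\sigma$. Its values at $\sigma=1$ and $\sigma=-1$ are $2(1+t^2-2tc)$ and $-2t(1+t)$, both nonnegative.

In situation (II), $J(-1)=(1+\lambda)(1+t)Q(-1)\ge0$ by (2.1). By (4.2),
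$$
J(1)=2(1-\lambda)(1-\sigma)(1-t)\Big[\frac1{1-\lambda}+\frac12+\frac{(1-t)\sigma}{1-\sigma}-\frac1{1-t}\Big]\ge0 .
$$
The coefficient of $c^2$ in $J$ is $4\lambda t\sigma$. If $\sigma\le0$, then $J$ is concave and the claim follows. If $\sigma>0$, then $J$ is convex and
$$
J'(1)=-2t(1+\sigma)(1-\lambda)-2\lambda\big(t(1-\sigma)+\sigma(1-t)^2\big)\le0,
$$
so $J\ge J(1)\ge0$ on $[-1,1]$.

*Second step.* Let $\xi_k=\lambda^{-k}x_k$ and $\hat\psi_k=\lambda^{-2k-2}\psi_k$, and let $E$ be the shift $E\xi_k=\xi_{k+1}$. Inequality (2.6) with $\rho=\lambda$ reads
$$
\hat\psi_k-\hat\psi_{k-1}\le-q_k,\qquad q_k=\big\langle EA(E)\xi_{k-2},\,(E-w)Q(E)\xi_{k-2}\big\rangle .
$$
By the Fejér–Riesz theorem, $(1-c)J(c)=|F(\zeta)|^2$ for a real polynomial $F$ of degree at most three, and $F(1)=0$.

Consider $q_k-\|F(E)\xi_{k-2}\|^2$ as a quadratic form in $\xi_{k-2},\dots,\xi_{k+1}$. It vanishes on every planar sequence $\xi_k=e^{ik\theta}$, so each diagonal of its symmetric $4\times4$ matrix sums to zero. Partial sums along the diagonals define a quadratic form $U_k=U(\xi_{k-1},\xi_k,\xi_{k+1})$ such that, for arbitrary sequences,
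$$
q_k=U_k-U_{k-1}+\|F(E)\xi_{k-2}\|^2. \tag{4.3}
$$
Thus $\hat\psi_k+U_k$ is nonincreasing along (1.1).

*Third step.* We bound $U$ from below. Inserting the scalar sequence $\xi_k=(1+\eta)^k$ in (4.3) and comparing terms of first order in $\eta$ gives
$$
\gamma:=U(1,1,1)=\tfrac12(1-t)(1-w)(1-\sigma)>0 .
$$
Given any $\xi_{-1},\xi_0,\xi_1$, continue the sequence by $\xi_{k+1}=(1+t)\xi_k-t\xi_{k-1}$ for $k\ge1$. Then $q_k=0$, so $U_k$ is nonincreasing by (4.3). Moreover $\xi_k\to(\xi_1-t\xi_0)/(1-t)$. It follows that
$$
U(\xi_{-1},\xi_0,\xi_1)\ge\frac\gamma{(1-t)^2}\|\xi_1-t\xi_0\|^2. \tag{4.4}
$$

### 4.2 Optimality

In situation (II), the construction stops exactly where the conclusion becomes false.

**Theorem 4.1.** *Assume (4.1).*

*(a) If $\beta\le0$ and $\alpha\le2/(m+L)$, then $\rho_\star=\rho_Q=\lambda$.*

*(b) Let $\beta\ge0$ and $\rho_Q=\lambda$; the latter always holds if $\alpha\le1/L$. Then $\rho_\star=\rho_Q$ if and only if (4.2) holds.*

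*Proof.* If $\alpha\le1/L$, then $0\le\ell\le u$. The conditions (2.1) with $\rho=\lambda$ hold at $h=0$ and $h=u$, hence at $h=\ell$, so $\rho_Q=\lambda$.

In situations (I) and (II), (4.4) and $\hat\psi_k\ge0$ give
$$
\frac\gamma{(1-t)^2}\|\xi_{k+1}-t\xi_k\|^2\le\hat\psi_0+U_0 .
$$
The right-hand side is at most a constant times $\|x_0\|^2+\|x_{-1}\|^2$, and the constant depends only on $\alpha,\beta,m,L$. Since $|t|<1$, a bound of the same kind holds for $\|\xi_k\|^2$. Hence $\rho_\star\le\lambda\le\rho_Q$.

Conversely, if $\rho_\star=\lambda$, Lemma 3.5 gives
$$
\frac1{z-t\lambda}\le\frac1{z-\lambda^2}+\Gamma(z),\qquad z>\lambda .
$$
As $z\downarrow\lambda$, (3.11) shows that $\lambda\Gamma(z)\to\frac12+(1-t)\sigma/(1-\sigma)$. This excludes $t=1$ and yields (4.2). ∎

Fix $\alpha\le1/L$ and let $\beta$ grow from $0$ to $(1-\delta)/(1+\delta)$. The sum of the roots of $p_u$ grows while $(1-\lambda)(1-t\lambda)=\delta^2$ stays fixed. So $\lambda$ decreases and $t$ increases from $0$ to $1$, and equality holds in (4.2) at a single value $\beta_c$. Quadratics give the worst-case rate for $-1<\beta\le\beta_c$, and fail to do so for $\beta_c<\beta\le(1-\delta)/(1+\delta)$.

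For $\alpha=1/L$, the exact rate at $\beta_c$ solves $\kappa(1-\lambda)^2(3+\lambda)=3-\lambda$. Then $\lambda\approx1-1/\sqrt{2\kappa}$, so the exact range includes accelerated methods.

**Remark 4.2.** For negative $\beta$, some restriction on $\alpha$ is needed in order to have $\rho_\star\le\rho_Q^{2/3}$. We show this with a rotating cycle of the type used in [6]. Take $\beta=-1/3$, $m\alpha=0.1$ and $L\alpha=3.7$, for which $\rho_Q<1$. For $x_k=e^{2\pi ik/3}\in\mathbb R^2$,
$$
\langle a_k,b_k\rangle=0.71,\qquad\langle a_{k+1},b_k\rangle=0.545,\qquad\langle a_{k-1},b_k\rangle=-1.255 .
$$
Conditions (2.4) and (2.5) hold with $\psi_k=0$. This cycle is therefore a trajectory for some $f\in\mathcal F_{m,L}$, and $\rho_\star\ge1$.

## Appendix

We prove Lemma 3.5. Here $\rho$ denotes an arbitrary number in $(\rho_\star,1)$. For $|\zeta|=1$ put
$$
\Pi(\zeta)=p_u(\rho\zeta)\overline{p_\ell(\rho\zeta)} .
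$$
Call a Laurent polynomial $W(\zeta)=\sum_{j\ne0}w_j\zeta^j$ *admissible* if all $w_j\ge0$, $W(\rho)\le1$ and $W(1/\rho)\le1$. The functions $1-W$ are known as O'Shea–Zames–Falb multipliers.

The first step below is the separation argument of [10, 11, 12], included for completeness. The other two turn it into an explicit inequality by means of the Wiener–Hopf factorization for random walks [4]. Other limitations on the phase of such multipliers are studied in [17].

*First step. There is an admissible $W$ with $\operatorname{Re}[(1-W)\Pi]>0$ on the unit circle.*

Suppose not. The functions $\operatorname{Re}[(1-W)\Pi]$ then form a convex set disjoint from the open cone of positive continuous functions. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ on the circle with $\int\operatorname{Re}[(1-W)\Pi]\,d\mu\le0$ for all admissible $W$. In terms of $R_j=-\int\operatorname{Re}[\zeta^j\Pi]\,d\mu$, this says that $\sum w_jR_j\le R_0$.

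Fix $n\ge1$. By linear programming duality there are $\phi,\psi\ge0$ with
$$
\phi+\psi\le R_0,\qquad R_j\le\phi\rho^j+\psi\rho^{-j}\quad(0<|j|\le n).
$$
In $L^2(\mu;\mathbb C)$, regarded as a real Hilbert space, take $x_k=(\rho\zeta)^{k+1}$ for $-1\le k\le n+1$. For $0\le k\le n$, define $y_k$ by (1.1), set $g_k=(y_k-x_{k+1})/\alpha$, and choose $f_k$ so that $\psi_k=\psi\rho^{2k}$. Then
$$
a_k=-p_u(\rho\zeta)(\rho\zeta)^k,\qquad b_k=p_\ell(\rho\zeta)(\rho\zeta)^k,
$$
and, for $i\ne j$,
$$
\langle a_i,b_j\rangle=\rho^{i+j}R_{i-j}\le\phi\rho^{2i}+\psi\rho^{2j}\le\langle a_i,b_i\rangle-\psi_i+\psi_j .
$$
So (2.4) holds, and (2.5) holds because $0\le\psi\le R_0$. By Theorem 2.1, the $x_k$ are iterates of (1.1) for some $f\in\mathcal F_{m,L}$ on their finite-dimensional span, with minimizer $0$. Since $\|x_k\|=\rho^{k+1}$ and $n$ is arbitrary, this contradicts $\rho>\rho_\star$.

After multiplying $W$ by a number slightly below one, we may assume that $W(\rho)<1$ and $W(1/\rho)<1$. Then also $W(1)\le\frac12\big(W(\rho)+W(1/\rho)\big)<1$.

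*Second step. Factorization of the multiplier.*

Write
$$
-\log(1-W)=\sum_{n\ge1}\frac{W^n}n=\sum_{j\in\mathbb Z}\nu_j\zeta^j .
$$
Here $\nu_j\ge0$, and the series converges at $\zeta=1$ and $\zeta=1/\rho$. The power series of $M(\zeta)=\exp\big(-\sum_{j\ge1}\nu_j\zeta^j\big)$ thus converges absolutely for $|\zeta|\le1/\rho$. On the unit circle,
$$
M=(1-W)\exp\Big(\sum_{j\le0}\nu_j\zeta^j\Big).
$$
The last factor has nonnegative coefficients and no positive powers of $\zeta$. Hence $M(\zeta)=1-\sum_{j\ge1}c_j(\rho\zeta)^j$ with $c_j\ge0$, and $\sum c_j=1-M(1/\rho)<1$.

Let $0<r<1$ and $s=r\rho$. Since $js^j\le\frac s{1-s}(1-s^j)$,
$$
\sum_{j\ge1}j\nu_jr^j=-\frac{rM'(r)}{M(r)}=\frac{\sum_jjc_js^j}{1-\sum_jc_js^j}\le\frac{r\rho}{1-r\rho}. \tag{A.1}
$$

*Third step. Comparison of phases.*

Because $\rho>\rho_Q$, the function
$$
H(\zeta)=\log\frac{p_\ell(\rho/\zeta)}{p_u(\rho/\zeta)}=\sum_{j\ge1}\gamma_j\zeta^j
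$$
is analytic near the closed unit disc and has real coefficients. On the unit circle $e^H=\Pi/|p_u(\rho\zeta)|^2$. Therefore
$$
\Theta(\theta)=\sum_{j\ge1}(\gamma_j-\nu_j+\nu_{-j})\sin j\theta
$$
is a continuous argument of $(1-W)\Pi$ at $\zeta=e^{i\theta}$, with $\Theta(0)=0$. By the first step, $|\Theta|<\pi/2$.

The kernel
$$
\sum_{j\ge1}jr^j\sin j\theta=\frac{r(1-r^2)\sin\theta}{(1-2r\cos\theta+r^2)^2}
$$
is nonnegative on $[0,\pi]$, and its integral there is $2r/(1-r^2)$. Integrating $\Theta\le\pi/2$ against it gives
$$
\sum_{j\ge1}j(\gamma_j-\nu_j+\nu_{-j})r^j\le\frac{2r}{1-r^2}.
$$
With (A.1) and $\nu_{-j}\ge0$, we obtain
$$
rH'(r)\le\frac{2r}{1-r^2}+\frac{r\rho}{1-r\rho}.
$$
Setting $z=\rho/r$ and dividing by $z$, we find for all $z>\rho$ that
$$
\frac{p_u'(z)}{p_u(z)}-\frac{p_\ell'(z)}{p_\ell(z)}\le\frac1{z-\rho}-\frac1{z+\rho}+\frac1{z-\rho^2}-\frac1z .
$$
Letting $\rho\downarrow\rho_\star$ proves (3.10). ∎
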